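# One-Pass Risk Minimization at the Effective Dimension Rate via an Adaptive Centroid Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex risk minimization with $N$ samples in dimension $p$, where the Hessian of the risk may be badly conditioned but has a small effective dimension $D$. Methods that spend $O(p)$ operations per sample are known to reach the statistical accuracy $D/N$ only after a number of samples polynomial in the condition number. Newton methods and Bayesian mixtures cost much more per sample. We propose an adaptive sample size method that reaches this accuracy in one pass, with one gradient per sample and $O(D)$ expected changes of the iterate. Its cost is $\tilde O((N+D^2)p)+\mathrm{poly}(D,\log N)$. The condition number enters only through a logarithm inside $D$, and self-concordance is not needed. For logistic regression and other convex likelihood models, the rate holds in squared Hellinger distance with no regularity condition on the design. For logistic, softmax and linear regression it also holds with high probability against adaptively chosen covariates. Under a local Bernstein condition it holds for the excess risk of misspecified models.

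## 1 Introduction

A model fitted to $N$ samples is determined only up to their statistical accuracy. In high dimension this accuracy depends on the number of significant eigenvalues of the Hessian, rather than on the number of parameters $p$. Reading the data takes $Np$ operations. The basic computational question is whether about that many operations suffice to reach statistical accuracy, however ill conditioned the problem is.

Adaptive sample size methods approach this question by enlarging the training set in stages (Mokhtari et al., 2016; Jahani et al., 2020; Jin and Mokhtari, 2021). Our starting point is the $k$-TAN method of Eisen, Mokhtari and Ribeiro (2017), which retains only the $k$ eigenvalues that are large relative to the regularization. It uses about two passes, but it costs $O(Np^2)$ and needs self-concordance. Its doubling guarantee also requires a regularizer proportional to the largest curvature $M$, so ill conditioning returns as bias.

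Single-pass gradient methods have cost $O(Np)$. Their statistical term dominates only when $N$ exceeds a power of a condition number (Bach and Moulines, 2013; Frostig et al., 2015; Jain et al., 2018), and this remains so in recent work (Chen et al., 2026; Jiang and Pananjady, 2026). Streaming Newton methods of similar cost have asymptotic guarantees (Godichon-Baggioni et al., 2026). Effective dimension rates for regularized empirical risk minimization under generalized self-concordance also have a sample size requirement of this kind (Marteau-Ferey et al., 2019).

Bayesian mixtures avoid this requirement (Barron, 1987; Kakade and Ng, 2005; Zhang, 2006). However, they integrate against a posterior that involves every past sample. Their implementations for logistic regression take time superlinear in $N$ (Foster et al., 2018; Di Gennaro et al., 2026).

In this paper we obtain the accuracy of the Bayesian mixture, up to a constant, at nearly the per-sample cost of stochastic gradient descent. The Adaptive Centroid (AdaCent) method keeps a log-concave distribution and adds up sample gradients at its mean. It changes the distribution only when the sum becomes large in the norm given by the covariance. One potential function then bounds both the risk and the number of changes. For logistic regression with true parameter $x^*$ and any covariate distribution with second moment $\Sigma$, the output satisfies

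$$
\mathbb E\,h^2(\hat x)\le C\left(\lambda\|x^*\|^2+\frac{1+\log\det(I+\Sigma/\lambda)}{N}\right),
$$

where $h$ is the Hellinger distance and $\lambda>0$ is any chosen regularization level. To our knowledge, this is the first such guarantee at near-linear cost per sample.

Several ingredients are borrowed. Cuts through a centroid go back to Levin (1965) and Newman (1965). They were implemented by sampling by Bertsimas and Vempala (2004), used with log-concave priors by Gilad-Bachrach et al. (2004), and used with estimated gradients by Feldman et al. (2017). Exponential weights on linearized losses are studied by van der Hoeven et al. (2018). Data-driven update times appear in Abbasi-Yadkori et al. (2011) and Byrd et al. (2012). The new elements are the stopping rule with its two-part update, their joint analysis, and a bound on the resulting complexity that uses Hessian eigenvalues only at near-optimal points.

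## 2 Problem Formulation

Let $f(x,z)$ be a loss that is convex in $x\in\mathcal X$. We take $\mathcal X=\mathbb R^p$, except in Corollary 14, where it is a ball. Let $z_1,z_2,\dots$ be independent copies of $Z$. We measure performance against a reference loss $f_0(z)$, which the algorithm does not need to know. The excess risk is

$$
S(x):=\mathbb E[f(x,Z)-f_0(Z)]. \tag{1}
$$

The usual choice is $f_0=f(x^*,\cdot)$ for a risk minimizer $x^*$. In a likelihood model we can take the negative logarithm of the true density, and then $S$ is the Kullback–Leibler (KL) divergence.

Without tail conditions, $S$ can be dominated by events too rare to appear in the sample (Proposition 11). For a loss scale $B>0$ we therefore also define the clipped excess risk

$$
\bar S(x):=\mathbb E\min\{f(x,Z)-f_0(Z),\,2B\}. \tag{2}
$$

Section 5 converts bounds on $\bar S$ into bounds on the Hellinger distance and on $S$.

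For a regularization level $\lambda>0$, the target statistical accuracy is

$$
V_N:=\min_x\Big\{S(x)+\frac\lambda2\|x\|^2\Big\}+\frac{BD}{N}, \tag{3}
$$

where $D$ bounds the effective dimension $\log\det(I+\nabla^2S(x)/\lambda)$. If the Hessian has eigenvalues $M\ge\mu_1\ge\dots\ge\mu_p$, then for every $k$

$$
\sum_{j}\log\Big(1+\frac{\mu_j}{\lambda}\Big)\le k\log\Big(1+\frac M\lambda\Big)+\frac1\lambda\sum_{j>k}\mu_j. \tag{4}
$$

Thus $D$ is at most a truncation rank times a logarithm, plus the mass of the discarded eigenvalues relative to $\lambda$.

We write $[u]_\pm=\max\{\pm u,0\}$. The letters $c,C$ denote positive absolute constants. Costs count real arithmetic operations.

## 3 Adaptive Centroid (AdaCent) Method

The method runs in stages. In stage $t$ it holds a log-concave density $\pi_t$ on $\mathcal X$, with mean $m_t$ and covariance $C_t$. Put $\|g\|_t:=(g^TC_tg)^{1/2}$. The stage uses an approximate mean $x_t$ and an approximate norm $\nu_t$ satisfying

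$$
|g^T(x_t-m_t)|\le\tfrac1{20}\|g\|_t\ \text{ for all } g,\qquad
\tfrac12\|G\|_t\le\nu_t(G)\le2\|G\|_t\ \text{ for each tested } G. \tag{5}
$$

The stage reads fresh samples and accumulates $G=B^{-1}\sum_i\nabla f(x_t,z_i)$. It ends at the first sample for which $\nu_t(G)>\theta$. Let $G_t$ be the sum at that moment, and let $G_t^-$ be the sum without the closing sample. The update is

$$
\pi_{t+1}\propto\pi_t\phi_t,\qquad
\phi_t(v):=\exp\Big(-\epsilon\langle G_t^-,v-x_t\rangle-\eta\,[\langle G_t,v-x_t\rangle]_+\Big), \tag{6}
$$

with the unoptimized constants $\theta=4000$, $\eta=1/100$ and $\epsilon=1/400000$.

The first term in (6) is a gentle tilt. It rewards good points in proportion to the loss incurred during the stage, and so controls the risk. The second term is a soft cut. It removes a constant fraction of the mass, and so controls the number of stages. The closing gradient may be arbitrarily large, which is why it enters only the cut.

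We use the following assumptions.

**Assumption 1.** Each $f(\cdot,z)$ is convex, with a measurable choice of subgradient $\nabla f$. For every $x$, the variable $f(x,Z)-f_0(Z)$ is integrable.

**Assumption 2.** For every fixed $x$,

$$
\mathbb E\,\sup_{n\ge0}\sum_{i=1}^n\big(f_0(z_i)-f(x,z_i)\big)\le B. \tag{7}
$$

**Assumption 3.** The function $S$ is twice continuously differentiable on $\mathbb R^p$. The number $D\ge1$ satisfies $\log\det(I+\nabla^2S(x)/\lambda)\le D$ whenever $S(x)\le2V_N$.

Assumption 2 says that on $n$ samples a fixed point does not look better than the reference by much more than $B/n$. It is one-sided and involves no uniform convergence. It holds with $B=1$ in every likelihood model. Assumption 3 concerns only the expected loss, at points within twice the statistical accuracy. The eigenvectors may vary arbitrarily with $x$, and individual losses may be nonsmooth.

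Let $w_i$ be the iterate at which sample $i$ is evaluated. The output is $\hat x=w_I$, where $I$ is an independent uniform index in $\{1,\dots,N\}$. Let $T$ be the number of completed stages.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and run AdaCent from $\pi_1=\mathcal N(0,\frac{B}{\lambda N}I)$. Then $\bar S\ge0$ everywhere, and*

$$
\mathbb E\,\bar S(\hat x)\le CV_N,\qquad \mathbb E\,T\le 75\,NV_N/B. \tag{8}
$$

When $\lambda$ balances the two terms of (3), the risk is $O(BD/N)$ and the expected number of stages is $O(D)$. The method selects its own sample sizes. It is not given $D$, $k$ or $M$.

To see why it is cheap, let $\pi_1=\mathcal N(0,s^2I)$, and let $U$ be an orthonormal basis of the vectors $G_j,G_j^-$ with $j<t$. The updates do not affect the orthogonal directions. Hence

$$
C_t=U\Lambda_tU^T+s^2(I-UU^T), \tag{9}
$$

where $\Lambda_t$ has order at most $2(t-1)$. This is the form of the truncated inverse Hessian in $k$-TAN, obtained here without evaluating a Hessian.

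**Theorem 2.** *Let $\pi_1=\mathcal N(0,s^2I)$, $\zeta\in(0,1/2]$ and $\ell=\log(N/\zeta)$. With probability at least $1-\zeta$, a randomized implementation satisfies (5) throughout and uses $N$ sample gradients,*

$$
O\big((N+T^2)\,p\,\ell\big)+\mathrm{poly}(T,\ell) \tag{10}
$$

*further operations, and $O((T+\ell)p)+\mathrm{poly}(T,\ell)$ memory. The polynomials do not depend on $p$, $s$ or the losses. If $\pi_1$ is uniform on a ball, the number of operations is $O(Np\ell)+\mathrm{poly}(p,T,\ell)$.*

Replacing failed estimates by exact values defines a run that always satisfies (5). It coincides with the implementation with probability at least $1-\zeta$. Since $0\le\bar S\le2B$, the choice $\zeta=1/(2N)$ preserves the risk bound in (8). With balanced $\lambda$, Markov's inequality shows that this run has $T=O(D)$ with probability $0.99$.

**Algorithm 1: AdaCent**

1. **Input:** scale $B$ and density $\pi_1$. Set $t=1$ and $G=0$. Compute $x_1,\nu_1$.
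2. **For** $i=1,\dots,N$:
   - Set $w_i=x_t$, $G^-=G$ and $G\leftarrow G+\nabla f(x_t,z_i)/B$. Discard $z_i$.
   - **If** $\nu_t(G)>\theta$, form $\pi_{t+1}$ by (6), set $t\leftarrow t+1$ and $G=0$, and compute $x_t,\nu_t$.
3. **Output** $\hat x=w_I$.

## 4 Convergence Analysis

We first prove an inequality that holds for every data sequence. Taking expectations bounds the risk and the number of stages by an integral against $\pi_1$. We then bound that integral by the effective dimension. The proofs are in the Appendix.

### 4.1 Preliminaries

We use two known results on log-concave distributions.

**Proposition 3** (Lovász and Vempala, 2007, Section 5). *Let $\xi$ be a real log-concave variable with mean zero and variance one. Then $\mathbb P(\xi\ge0)\ge1/e$, its density is at most $1$, and $\mathbb P(|\xi|>u)\le e^{1-u}$.*

**Proposition 4** (Lovász and Vempala, 2006, 2007). *Let $\pi$ be a log-concave density on $\mathbb R^m$ that can be evaluated up to normalization. Suppose its covariance is within constant factors of a known matrix. From a starting law $\sigma$ with $\int(d\sigma/d\pi)^2d\pi\le C$, hit-and-run samples $\pi$ to total variation error $\zeta$ in $\mathrm{poly}(m,\log(1/\zeta))$ evaluations and operations. Moreover, $\mathrm{poly}(m,\log(1/\zeta))$ independent samples estimate the mean, in the inverse covariance norm, and the covariance, in the semidefinite order, to any fixed accuracy with probability $1-\zeta$.*

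We also use three classical inequalities.

- **Gibbs.** For probability measures $Q,\pi$ and $Q$-integrable $F$, $\mathbb E_QF\le\mathrm{KL}(Q\|\pi)+\log\int e^Fd\pi$.
- **Ville.** A nonnegative supermartingale starting at $1$ ever reaches $u$ with probability at most $1/u$.
- **Kingman (1962).** For i.i.d. $X_i$ with positive mean, $\mathbb E\sup_{n\ge0}(-\sum_{i\le n}X_i)\le\mathbb EX_1^2/(2\mathbb EX_1)$.

### 4.2 Analysis of AdaCent

After $N$ samples, stage $T+1$ is unfinished and possibly empty. For the analysis, let $G_{T+1}^-$ be its current sum, and define $\phi_{T+1}$ by (6) without the cut. The first lemma shows that each completed stage shrinks the total weight.

**Lemma 5.** *For $t\le T$,*

$$
\tfrac14\le\int\phi_t\,d\pi_t\le e^{-1/15},\qquad \int\phi_t^2\,d\pi_t\le1.09.
$$

*Moreover, $\int\phi_{T+1}\,d\pi_{T+1}\le e^{1/15}$.*

Define $X_i(v):=(f(v,z_i)-f_0(z_i))/B$. Let $Y_t(v)$ be the sum of $X_i(v)$ over the samples $i\le N$ of stage $t$. Let $J$ be the set of the $T$ closing indices. Sums over $i\notin J$ range over $\{1,\dots,N\}\setminus J$. Convexity turns Lemma 5 into a comparison of losses.

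**Lemma 6.** *For every data sequence and every distribution $Q$ for which the terms are finite,*

$$
\begin{aligned}
\frac{T-1}{15}+\epsilon\sum_{i\notin J}X_i(w_i)\le{}&\mathrm{KL}(Q\|\pi_1)+\eta\sum_{t\le T}[Y_t(x_t)]_-\\
&+\mathbb E_{v\sim Q}\Big[\epsilon\sum_{i\notin J}X_i(v)+\eta\sum_{t\le T}[Y_t(v)]_+\Big].
\end{aligned}\tag{11}
$$

Omitting the closing samples introduces a selection bias. The next lemma controls it. Its second inequality is a lower bound of Kingman (1970) for queues, whose short proof we include.

**Lemma 7.** *Under Assumptions 1 and 2, every $v$ satisfies $S(v)\ge\bar S(v)\ge0$ and $\mathbb E[X_1(v)]_-^2\le2S(v)/B$.*

Together these lemmas give a guarantee for any log-concave prior.

**Proposition 8.** *Suppose Assumptions 1 and 2 hold, and put $\Gamma:=-\log\int e^{-NS/B}d\pi_1$. Then*

$$
\frac{\mathbb ET}{25}+\frac{\epsilon N}{B}\,\mathbb E\bar S(\hat x)\le\Gamma+1. \tag{12}
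$$

In a likelihood model, $\Gamma$ is the classical bound on the cumulative risk of the full Bayesian mixture. AdaCent attains it in clipped risk, up to a constant, while storing only $O(T)$ gradient sums. It remains to bound $\Gamma$.

**Lemma 9.** *Under the hypotheses of Theorem 1, $\Gamma\le NV_N/B+\log2$.*

If one matrix dominates all the Hessians, a bound of this kind is a Gaussian integral, as in Kakade and Ng (2005). Lemma 9 needs no such matrix.

## 5 Applications

### 5.1 Likelihood models

Let $z=(a,y)$, where $y$ has true conditional density $q(y|a)$. Consider a model $q_x(y|a)>0$ that is log-concave in $x$. Set $f=-\log q_x$ and $f_0=-\log q$, so that $S(x)=\mathrm{KL}(q\|q_x)$, averaged over $a$. The squared Hellinger distance is $h^2(x):=1-\mathbb E\sqrt{q_x/q}$.

**Corollary 10.** *If $S$ is finite and Assumption 3 holds with $B=1$, then the method of Theorem 1 satisfies*

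$$
\mathbb E\,h^2(\hat x)\le C\Big(\min_x\big\{\mathrm{KL}(q\|q_x)+\lambda\|x\|^2\big\}+\frac DN\Big). \tag{13}
$$

*For logistic regression with any design having a finite second moment $\Sigma=\mathbb E\,aa^T$, one can take $D=1+\log\det(I+\Sigma/(4\lambda))$.*

The model need not contain $q$. The next result shows that the rate cannot be improved in general, and that some clipping is necessary.

**Proposition 11.** *Consider the model $y=a^Tx^*+\mathcal N(0,1)$ with $\|x^*\|\le r$.*

*(i) Let $a$ be centered Gaussian with covariance eigenvalues $\mu_j=Mj^{-\gamma}$, where $\gamma>1$. Suppose $k:=\lfloor(MNr^2)^{1/(\gamma+1)}\rfloor$ lies in $[1,\min\{p,N\}]$. Every estimator of $x^*$ has worst-case risk $\mathbb Eh^2\ge ck/N$. AdaCent with $\lambda=Mk^{-\gamma}$ has risk at most $C_\gamma k/N$, where $C_\gamma$ depends only on $\gamma$.*

*(ii) For $N\ge2$, $r=p=1$ and any $M>0$, there is a design for which $\lambda=1/N$ gives $V_N\le(2+\log(1+MN))/N$, yet every estimator has worst-case excess risk $\mathbb ES\ge M/8$.*

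### 5.2 Adaptively chosen covariates

For generalized linear models, independence can be dropped. In round $i$, a covariate matrix $A_i$ is chosen with knowledge of the past observations and the current iterate. Given the past and $A_i$, the response has density $\exp(y^Tu-\psi(u))$ with $u=A_ix^*$, relative to a base measure. We assume $\psi$ is finite everywhere and $\nabla^2\psi\preceq\kappa I$. This covers logistic, softmax and Gaussian linear regression.

The loss in round $i$ is $\psi(A_ix)-y_i^TA_ix$. Let $h_i$ be the Hellinger distance between the response distributions at $A_iw_i$ and $A_ix^*$.

**Theorem 12.** *Run AdaCent with $B=1$ and $\pi_1=\mathcal N(0,s^2I)$. With probability at least $1-\delta$, simultaneously for all $N$,*

$$
T+\sum_{i=1}^Nh_i^2\le C\left(\frac{\|x^*\|^2}{s^2}+\log\det\Big(I+2\kappa s^2\sum_{i=1}^NA_i^TA_i\Big)+\log\frac2\delta\right). \tag{14}
$$

For logistic regression with $\|a_i\|\le1$ and $\|x^*\|\le r$, the choice $s=r$ makes the right side $O(p\log(2+rN)+\log(1/\delta))$. Every prediction is itself a logistic model. Theorem 2 remains valid here, provided its random sketch is hidden from whoever chooses the covariates.

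### 5.3 Excess risk without a model

We return to independent samples and take $f_0=f(x^*,\cdot)$, where $x^*$ minimizes the risk.

**Corollary 13.** *Suppose Assumption 1 holds and $f\ge0$. Suppose also that, for some $b\ge1$, $\mathbb Ef(x^*,Z)^2\le b^2$ and*

$$
\mathbb E\big(f(x,Z)-f(x^*,Z)\big)^2\le b\,S(x)\quad\text{whenever } S(x)\le1. \tag{15}
$$

*Then Assumption 2 holds with $B=6b^3$. Under Assumption 3, the method of Theorem 1 satisfies*

$$
\mathbb E\min\{S(\hat x),1\}\le C\big(\lambda\|x^*\|^2+b^3D/N\big).
$$

The local Bernstein condition (15) is invariant under linear changes of variable, so $b$ does not depend on the conditioning.

**Corollary 14.** *Let $\mathcal X$ be a ball. Suppose $e^{-\alpha f(\cdot,z)}$ is concave and $|f(x,z)-f(x',z)|\le b$ on $\mathcal X$. With $B=\max\{b,1/\alpha\}$ and uniform $\pi_1$,*

$$
\mathbb ES(\hat x)\le \frac{CBp\log(eN)}{N},\qquad \mathbb ET\le Cp\log(eN).
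$$

For constant $B$, excess risk $\varepsilon$ is therefore reached with probability $0.9$ in time $\tilde O(p^2/\varepsilon)+\mathrm{poly}(p,\log(1/\varepsilon))$. Koren (2013) asked whether $\tilde O(p^2/\varepsilon)$ is possible, and Wang et al. (2025) obtained $\tilde O(p^3/\varepsilon)$. Corollary 14 gives a positive answer when $1/\varepsilon$ exceeds a fixed polynomial in $p$.

## 6 Discussion

AdaCent reaches the effective dimension rate in one pass. Its sample sizes adapt so that only $O(D)$ updates are needed, and those updates take place in a subspace of dimension $O(D)$. It compares with the alternatives as follows.

- Single-pass gradient methods cost $O(Np)$ and can have sharp asymptotic constants. Their guarantees require a sample size polynomial in the condition number.
- The $k$-TAN method costs $O(Np^2)$. It requires self-concordance and regularization that grows with $M$.
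- The Online Newton Step (Hazan et al., 2007) costs at least $p^2$ per sample. Its sketched forms (Luo et al., 2016) cost $p$ times the sketch size on dense data. For logistic loss, its curvature constant degrades exponentially with $\|x^*\|$.
- Bayesian mixtures control the unclipped predictive log loss, and for logistic regression they tolerate adversarial labels. The implementations cited above store the data, and their predictions lie outside the model.

Our results have three limitations. The constants and the degree of the sampling polynomial are large, and we make no claim about practical speed. The total cost is near-linear only when $N\ge D^2$ and $Np$ exceeds that polynomial. Finally, $D$ can exceed the degrees of freedom $\sum_j\mu_j/(\mu_j+\lambda)$ by a factor of order $1+\log(1+M/\lambda)$. We do not know whether this factor can always be removed at the same cost.

## 7 Appendix

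### 7.1 Proof of Lemma 5

Let $v\sim\pi_t$. By (5), for every $g\ne0$ we can write $\langle g,v-x_t\rangle=\|g\|_t(\xi+m)$, where $|m|\le1/20$ and $\xi$ is as in Proposition 3.

The stopping rule gives $\|G_t^-\|_t\le2\theta$, so $2\epsilon\|G_t^-\|_t\le0.04$. The variable $|\xi|$ is stochastically dominated by one plus a standard exponential. Hence

$$
\mathbb E\,e^{-2\epsilon\langle G_t^-,v-x_t\rangle}\le\mathbb E\,e^{0.04(|\xi|+0.05)}\le\frac{e^{0.042}}{0.96}\le1.09. \tag{16}
$$

This proves the second moment bound. It also proves the bound for the unfinished stage, since $\sqrt{1.09}\le e^{1/15}$.

In a completed stage, $\|G_t\|_t>\theta/2=2000$. For the variable $\xi$ associated with $G_t$, the event $\xi\ge1/10$ has probability at least $1/e-1/10\ge1/4$. On this event $2\eta\langle G_t,v-x_t\rangle\ge2$. Therefore

$$
\mathbb E\,e^{-2\eta[\langle G_t,v-x_t\rangle]_+}\le\tfrac34+\tfrac14e^{-2}\le0.79.
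$$

Cauchy–Schwarz and (16) give $\int\phi_t\,d\pi_t\le\sqrt{1.09\cdot0.79}\le e^{-1/15}$.

For the lower bound, the cut vanishes with probability at least $1/e-1/20$. Also $\epsilon|\langle G_t^-,v-x_t\rangle|\le0.181$ except with probability at most $e^{-8}$. Thus $\int\phi_t\,d\pi_t\ge0.31e^{-0.181}\ge1/4$. ∎

### 7.2 Proof of Lemma 6

The normalizing constants telescope, so Lemma 5 gives

$$
\int\prod_{t\le T+1}\phi_t\,d\pi_1=\prod_{t\le T+1}\int\phi_t\,d\pi_t\le e^{-(T-1)/15}.
$$

By convexity, $B^{-1}\langle\nabla f(w_i,z_i),v-w_i\rangle\le X_i(v)-X_i(w_i)$. Sum this within each stage and use $[a-b]_+\le[a]_++[b]_-$ to obtain

$$
\sum_{t\le T+1}\log\phi_t(v)\ge\epsilon\sum_{i\notin J}\big(X_i(w_i)-X_i(v)\big)-\eta\sum_{t\le T}\big([Y_t(v)]_++[Y_t(x_t)]_-\big).
$$

The Gibbs inequality with $F=\sum_t\log\phi_t$ now gives (11). ∎

### 7.3 Proof of Lemma 7

Let $X=X_1(v)$ and $W=\sup_{n\ge1}\big(-\sum_{i=2}^nX_i(v)\big)$. Then $W\ge0$ is independent of $X$, and $\mathbb EW\le1$ by (7). The supremum of the walk that includes the first step is $[W-X]_+$. This variable therefore has the same law as $W$.

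Since $[W-X]_+=W-\min\{X,W\}$, we have $\mathbb E\min\{X,W\}=0$. Jensen's inequality in $W$ gives $\mathbb E\min\{X,\mathbb EW\}\ge0$. Hence $S(v)\ge\bar S(v)\ge0$.

For $a>0$ define the convex Lipschitz function $\varphi_a(w)=\int_0^w\min\{[u]_+,a\}\,du$. It satisfies $\varphi_a([w]_+)=\varphi_a(w)$, so $\mathbb E\varphi_a(W-X)=\mathbb E\varphi_a(W)$. Consequently,

$$
\mathbb E\big[\varphi_a(W-X)-\varphi_a(W)+\varphi_a'(W)X\big]=\mathbb E\varphi_a'(W)\,\mathbb EX\le\mathbb EX.
$$

The integrand is nonnegative. On $\{X<0\}$ it tends to $X^2/2$ as $a\to\infty$. Fatou's lemma gives $\mathbb E[X]_-^2\le2\mathbb EX$. ∎

### 7.4 Proof of Proposition 8

Take $dQ\propto e^{-NS/B}d\pi_1$ and put $\sigma=N\mathbb E_QS/B$. Then $\mathrm{KL}(Q\|\pi_1)+\sigma=\Gamma<\infty$. Assumption 2 gives $\mathbb E|X_i(v)|\le S(v)/B+2$, which justifies exchanging the expectations below. We bound the four sums in (11).

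First, $w_i$ is independent of $z_i$, and $|J|=T$. Therefore

$$
\mathbb E\sum_{i\notin J}X_i(w_i)\ge\mathbb E\sum_{i\le N}\min\{X_i(w_i),2\}-2\mathbb ET=\frac NB\mathbb E\bar S(\hat x)-2\mathbb ET. \tag{17}
$$

Second, stage $t$ begins at a stopping time. At that time the event $\{t\le T+1\}$ and the point $x_t$ are determined, and the subsequent samples are fresh independent copies of $Z$. The negative part of the stage sum is at most the supremum of the negated partial sums. Applying (7) conditionally and summing over $t$ gives

$$
\mathbb E\sum_{t\le T+1}[Y_t(x_t)]_-\le\mathbb ET+1. \tag{18}
$$

The same bound holds with a fixed $v$ in place of $x_t$.

Third, we use that bound, the identity $[u]_+=u+[u]_-$, and $\sum_{t\le T+1}Y_t(v)=\sum_{i\le N}X_i(v)$ to obtain

$$
\mathbb E\sum_{t\le T}[Y_t(v)]_+\le\frac{NS(v)}B+\mathbb ET+1. \tag{19}
$$

Fourth, $[u]_-\le1+[u]_-^2/4$ and Lemma 7 give

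$$
\mathbb E\sum_{i\notin J}X_i(v)\le\mathbb E\Big[\sum_{i\le N}X_i(v)+T+\frac14\sum_{i\le N}[X_i(v)]_-^2\Big]\le\frac{3NS(v)}{2B}+\mathbb ET. \tag{20}
$$

Substituting (17)–(20) into (11) yields

$$
\Big(\frac1{15}-2\eta-3\epsilon\Big)\mathbb ET+\frac{\epsilon N}B\mathbb E\bar S(\hat x)\le\mathrm{KL}(Q\|\pi_1)+\Big(\eta+\frac{3\epsilon}2\Big)\sigma+2\eta+\frac1{15}.
$$

The first coefficient exceeds $1/25$, and the right side is at most $\Gamma+1$. ∎

### 7.5 Proof of Lemma 9

We push the prior through the proximal map, a change of variables in the spirit of Bardsley et al. (2014). Put $\beta=N/B$ and $s^2=1/(\beta\lambda)$. Define

$$
F(w):=\min_v\Big\{S(v)+\frac\lambda2\|v-w\|^2\Big\}\ge0,\qquad A:=F(0),
$$

so that $V_N=A+D/\beta$. The minimizer $P(w)$ is the inverse of the $C^1$ diffeomorphism $\Phi(v)=v+\nabla S(v)/\lambda$. Moreover, $\nabla F(w)=\lambda(w-P(w))$, so $F$ is $C^2$ with Lipschitz gradient.

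If $F(w)\le2V_N$, then $S(P(w))\le2V_N$. With $\mu_j$ the eigenvalues of $\nabla^2S(P(w))$, Assumption 3 then gives

$$
\operatorname{tr}\nabla^2F(w)=\lambda\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\lambda\sum_j\log\Big(1+\frac{\mu_j}\lambda\Big)\le\lambda D.
$$

Let $\omega$ be a standard Brownian motion started at zero, and let $\tau$ be the first time that $F(\omega)=2V_N$. By Itô's formula,

$$
2V_N\,\mathbb P(\tau\le s^2)\le\mathbb EF(\omega_{\tau\wedge s^2})\le A+\tfrac12\lambda Ds^2\le V_N.
$$

Thus $S(P(\omega_{s^2}))\le2V_N$ with probability at least $1/2$. Since $\omega_{s^2}\sim\pi_1$, changing variables gives

$$
\frac12\le\int_{\{S\le2V_N\}}\pi_1(\Phi(v))\det\Big(I+\frac{\nabla^2S(v)}\lambda\Big)dv\le e^D\int\pi_1(\Phi(v))\,dv. \tag{21}
$$

Write $g=\nabla S(v)$ and $u=P(0)$. Expanding the Gaussian density gives

$$
\pi_1(\Phi(v))=\pi_1(v)\exp\Big(-\beta\Big[\langle v,g\rangle+\frac{\|g\|^2}{2\lambda}\Big]\Big).
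$$

By convexity and completion of the square, the bracket is at least

$$
S(v)-S(u)+\langle u,g\rangle+\frac{\|g\|^2}{2\lambda}\ge S(v)-S(u)-\frac\lambda2\|u\|^2=S(v)-A.
$$

Hence (21) implies $1/2\le e^{D+\beta A-\Gamma}$, which is the claim. ∎

### 7.6 Proof of Theorem 1

Since $NV_N/B\ge D\ge1$, Lemma 9 gives $\Gamma+1\le3NV_N/B$. Both terms on the left of (12) are nonnegative by Lemma 7. This proves (8) with $C=3/\epsilon$. ∎

### 7.7 Proof of Theorem 2

*Consecutive distributions are close.* Lemma 5 gives $\int(d\pi_{t+1}/d\pi_t)^2d\pi_t\le18$. Let $\xi$ be an affine function with mean zero and variance one under $\pi_t$. By Cauchy–Schwarz and Proposition 3, its second moment under $\pi_{t+1}$ is bounded by a constant. Likewise, $\pi_{t+1}(\xi\in K)\le\sqrt{18|K|}$ for every interval $K$. Its variance under $\pi_{t+1}$ is therefore also bounded below. Hence $cC_t\preceq C_{t+1}\preceq CC_t$.

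*Warm starts.* Draw $v\sim\pi_t$ and accept it with probability $\min\{\phi_t(v),1\}$. The last paragraph of Section 7.1 shows that the acceptance probability is at least $1/4$. The law of an accepted point has density at most $4\phi_t\pi_t\le4\pi_{t+1}$, so it is a valid start for Proposition 4.

*Sampling.* We maintain, by induction, an estimate $\hat C_t$ with $\frac12C_t\preceq\hat C_t\preceq2C_t$ and a pool of samples from $\pi_t$ that were not used to compute it. A pool of size $O(\ell)$ yields a warm start for $\pi_{t+1}$ except with probability $e^{-\Omega(\ell)}$. We then run hit-and-run in the coordinates given by $\hat C_t$ and record points at regular intervals.

These points can be treated as independent. Indeed, the chain's mixing time from a start with density ratio at most $H$ is polynomial in $\log H$ (Lovász and Vempala, 2006, Theorem 1.1), and the same work gives polynomial mixing from any starting point outside a set of probability $\zeta'$, with polynomial dependence on $\log(1/\zeta')$. Thus polynomially long intervals make the recorded points jointly close to independent draws in total variation. They provide $x_{t+1}$, $\hat C_{t+1}$ and the next pool.

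We allow failure probability $\zeta/(4N)$ per stage. For the Gaussian prior, (9) confines the computation to dimension at most $2T$. When the subspace grows, we extend the pool by independent Gaussian coordinates. Each density evaluation involves at most $2T$ linear forms, so the total sampling cost is $\mathrm{poly}(T,\ell)$. Updating $U$ and forming $x_t\in\mathbb R^p$ cost $O(Tp)$ per stage.

*The stopping test.* At the start of stage $t$, draw a Gaussian matrix $\Omega$ with $n_0=O(\ell)$ rows and entry variance $1/n_0$. Set $\nu_t(G)=\|\Omega\hat C_t^{1/2}G\|$. By (9), forming $\Omega\hat C_t^{1/2}$ costs $O((T+1)p\ell)+\mathrm{poly}(T,\ell)$. Each test then costs $O(p\ell)$.

Consider the at most $N$ partial sums that would arise if the stage never ended. They are independent of $\Omega$, also in the setting of Section 5.2, and they include every tested vector. The chi-square tail bound shows that $\Omega$ preserves all the corresponding norms within a factor $\sqrt2$, except with probability $\zeta/(4N)$. This gives the second condition in (5).

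A union bound over the stages proves (10). Only $U$, the current sketch, $O(1)$ further vectors and reduced coordinates are stored. For the uniform prior, the same argument applies in dimension $p$. ∎

### 7.8 Proofs of Corollary 10 and Proposition 11

In a likelihood model, $\mathbb Ee^{f_0-f}\le1$. By Ville's inequality, the supremum in (7) exceeds $u$ with probability at most $e^{-u}$. Hence Assumption 2 holds with $B=1$. The inequality $\min\{u,2\}\ge2(1-e^{-u/2})$ gives $\bar S\ge2h^2$, and Theorem 1 implies (13). For logistic regression, dominated convergence shows that $S$ is $C^2$ with $\nabla^2S\preceq\Sigma/4$. This proves Corollary 10.

For the upper bound in Proposition 11(i), we have $\lambda r^2\le2^{\gamma+1}k/N$ and

$$
\sum_j\log\big(1+(k/j)^\gamma\big)\le k\int_0^\infty\log(1+u^{-\gamma})\,du.
$$

The integral is finite, so (13) gives the claim.

For the lower bound, work in the eigenbasis. Take $x_j^*=\pm(N\mu_j)^{-1/2}$ for $j\le k$, and zero otherwise. These vectors satisfy $\|x^*\|^2\le k^{\gamma+1}/(MN)\le r^2$. Flipping one sign changes the law of the sample by KL divergence $2$. By Assouad's lemma, for some $x^*$ the number $K$ of wrongly estimated signs has mean at least $ck$.

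Put $d=(\hat x-x^*)^T\Sigma(\hat x-x^*)$, so that $d\ge K/N$. A Gaussian integral gives

$$
h^2(\hat x)=1-(1+d/4)^{-1/2}\ge\tfrac1{10}\min\{d,1\}\ge\frac K{10N}.
$$

For (ii), let $a=\sqrt{MN}$ with probability $1/N$, and $a=0$ otherwise. Let $x^*=\pm1$. Then $S(x)=M(x-x^*)^2/2$, and $D=1+\log(1+MN)$ gives the stated bound on $V_N$. With probability at least $1/4$, all covariates vanish. On that event the data do not depend on the sign, and the average of $S(\hat x)$ over the two signs is at least $M/2$. ∎

### 7.9 Proof of Theorem 12

Take the loss at $x^*$ as the reference. Let $\mathbb E_i$ denote expectation given the past, $A_i$ and $w_i$. Put $\rho_i(v)=\kappa\|A_i(v-x^*)\|^2$. With $u=A_ix^*$ and $d=A_i(v-x^*)$,

$$
\mathbb E_ie^{-X_i(w_i)/2}=1-h_i^2\le e^{-h_i^2},\qquad
\mathbb E_ie^{X_i(v)}=e^{\psi(u+d)+\psi(u-d)-2\psi(u)}\le e^{\rho_i(v)}.
$$

Consider the infinite run. Let $W_t$ be the supremum of $\sum(2h_i^2-X_i(w_i))$ over the initial segments of stage $t$, including the empty one. Define $W_t'(v)$ in the same way from $\sum(X_i(v)-\rho_i(v))$. Both are zero if the stage never begins.

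Conditionally on the start of the stage, Ville's inequality gives $\mathbb P(W_t>u)\le e^{-u/2}$ and $\mathbb P(W_t'(v)>u)\le e^{-u}$. So $e^{W_t/4}$ and $e^{W_t'(v)/2}$ have conditional means at most $2$. It follows that

$$
2^{-m}\exp\Big(\frac14\sum_{t\le m}W_t\Big)\quad\text{and}\quad
2^{-m}\int\exp\Big(\frac12\sum_{t\le m}W_t'(v)\Big)d\pi_1(v)
$$

are nonnegative supermartingales in $m$. With probability at least $1-\delta$, both stay below $2/\delta$. On that event, the Gibbs inequality gives, for all $m$ and all $Q$,

$$
\sum_{t\le m}W_t+\mathbb E_Q\sum_{t\le m}W_t'(v)\le6m\log2+6\log\frac2\delta+2\,\mathrm{KL}(Q\|\pi_1). \tag{22}
$$

Lemma 6 holds for every data sequence. Its terms satisfy $[Y_t(x_t)]_-\le W_t$ and, since $h_i\le1$,

$$
\sum_{i\notin J}X_i(w_i)\ge2\sum_{i\le N}h_i^2-2T-\sum_{t\le T+1}W_t.
$$

Each of $\sum_{i\notin J}X_i(v)$ and $\sum_{t\le T}[Y_t(v)]_+$ is at most $\sum_{i\le N}\rho_i(v)+\sum_{t\le T+1}W_t'(v)$.

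Insert these bounds into (11) and apply (22) with $m=T+1$. Since $1/15-2\epsilon-6(\epsilon+\eta)\log2\ge1/50$, we obtain

$$
\frac T{50}+2\epsilon\sum_{i\le N}h_i^2\le2\Big(\mathrm{KL}(Q\|\pi_1)+\mathbb E_Q\sum_{i\le N}\rho_i\Big)+\log\frac2\delta+1.
$$

Because (22) holds for all $Q$ at once, $Q$ may depend on the data. Put $H=2\kappa\sum_{i\le N}A_i^TA_i$ and take $Q=\mathcal N(x^*,(s^{-2}I+H)^{-1})$. The expression in parentheses equals $\frac12\|x^*\|^2/s^2+\frac12\log\det(I+s^2H)$. This proves (14). ∎

### 7.10 Proofs of Corollaries 13 and 14

Write $X=f(x,Z)-f(x^*,Z)$. For Corollary 13, first suppose $S(x)\le1$. Kingman's inequality and (15) bound the left side of (7) by $b/2$. If $S(x)=0$, this holds because $X=0$ almost surely. Since $[u-b]_+\le u^2/(4b)$, we also have

$$
\mathbb E\min\{X,b\}\ge\tfrac34S(x). \tag{23}
$$

Now suppose $S(x)>1$. Write $x=x^*+\vartheta(x'-x^*)$ with $\vartheta>1$ and $S(x')=1$, and let $X'$ be the excess loss at $x'$. Convexity gives $X\ge\vartheta X'$, and nonnegativity gives $X\ge-f(x^*,Z)$. Put $\tilde X=\min\{X,4b^2\}$. Then

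$$
\tilde X\ge
\begin{cases}
\vartheta\min\{X',b\}, & \vartheta\le4b,\\
4b\min\{X',b\}-f(x^*,Z), & \vartheta>4b.
\end{cases}
$$

By (23) and $\mathbb Ef(x^*,Z)\le b$, the mean $m=\mathbb E\tilde X$ is at least $3/4$ in both cases. Moreover,

$$
\mathbb E\tilde X^2\le4b^2\,\mathbb E[\tilde X]_++\mathbb E[\tilde X]_-^2\le4b^2(m+b)+b^2.
$$

Since $X\ge\tilde X$, Kingman's inequality bounds the left side of (7) by $\mathbb E\tilde X^2/(2m)\le6b^3$. Thus Assumption 2 holds with $B=6b^3$. The same estimates show that $\bar S\ge\frac34\min\{S,1\}$. Theorem 1 completes the proof of Corollary 13.

For Corollary 14, exp-concavity and the optimality of $x^*$ give, for $0<u<1$,

$$
0\le\alpha S\big(x^*+u(x-x^*)\big)\le-\mathbb E\log\big(1+u(e^{-\alpha X}-1)\big).
$$

Dividing by $u$ and letting $u\to0$ yields the standard inequality $\mathbb Ee^{-\alpha X}\le1$. Ville's inequality then gives Assumption 2. Since $|X|\le B$, we have $\bar S=S$.

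Finally, $S\le B/N$ on the set $(1-1/N)x^*+\mathcal X/N$, which has prior mass $N^{-p}$. Hence $\Gamma\le1+p\log N$, and Proposition 8 applies. ∎
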